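# Polylogarithmic Semidefinite Relaxations for Quadratic Functions over a Fixed Polytope, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a conic program must be to convexify all quadratic functions over a fixed $n$-dimensional polytope simultaneously, to relative accuracy $\varepsilon$. A geometrically graded partition of simplices gives a semidefinite relaxation of size $O(\log^n(1/\varepsilon))$ with blocks of order at most $n+1$. For $n\ge2$, every relaxation with blocks of order at most $n$ has size at least $\varepsilon^{-c}$, where $c=c(n)>0$. This includes all linear and second-order cone relaxations. For $n\ge5$, every semidefinite relaxation has size at least $(\log(1/\varepsilon))^{1/7}$. Both lower bounds hold for sufficiently small $\varepsilon$ and allow arbitrary auxiliary variables. When the polytope is a simplex, the results concern the completely positive cone of order $n+1$.

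## 1. Introduction

This paper concerns relaxations of the quadratically constrained quadratic program (QCQP)

$$\min\{q_0(x)\mid q_k(x)\ge b_k\ \ \forall k\in M,\ x\in P\},$$

where the $q_k$ are arbitrary quadratic functions and $P\subset\mathbb R^n$ is a full-dimensional polytope, such as the region at a branch-and-bound node. All the $q_k$ become linear when $xx^T$ is replaced by a matrix variable $Z$. The tightest convex relaxation of this substitution is the *quadratic hull*

$$QH(P)\stackrel{\rm def}{=}\operatorname{conv}\{(x,xx^T)\mid x\in P\}.$$

It determines the convex and concave envelopes of every quadratic function over $P$.

Linderoth [17] derived the envelopes of $xy$ over triangles, represented them by second-order cones, and approximated them by linear programs. Envelopes of a single function are now well understood. Göß et al. [13] treat $xy$ over polygons, and Santana and Dey [20] show that one quadratic equation over any polytope has a second-order cone representable hull. By the construction of Ben-Tal and Nemirovski [4], linear programs of size $O(\log(1/\varepsilon))$ approximate each fixed second-order cone. We ask how much of this remains true when all quadratic functions are convexified together.

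Much is known about exact representations. Anstreicher and Burer [2] describe $QH(P)$ by triangulation and semidefinite constraints when $n\le3$. Fawzi [12] and Averkov [3] show that a semidefinite cone cannot be represented by finitely many smaller ones. For a simplex, $QH(P)$ is a base of the completely positive cone of order $n+1$, and Bodirsky, Kummer and Thom [5] prove that this cone has no semidefinite representation when $n\ge4$.

Less is known about approximation. Bundfuss and Dür [8] use simplicial partitions, and Deng et al. [9] use ellipsoidal covers. Error bounds for hierarchies on the simplex, such as those of Bomze and de Klerk [6] and Slot [22], give sizes polynomial in $1/\varepsilon$. The lower bounds of Lee, Raghavendra and Steurer [16] and of Song and Parrilo [23] concern growing dimension.

We fix $P$ and let $\varepsilon\to0$. Table 1 summarizes the results. To our knowledge, the polylogarithmic upper bound and both lower bounds are new. We prove no lower bound for unrestricted blocks when $n=4$.

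**Table 1.** Least size of an $\varepsilon$-accurate relaxation of $QH(P)$ for fixed $P$

| Dimension | Blocks of order at most $n$ | Blocks of any order |
|---|---|---|
| $n=2,3$ | $\varepsilon^{-\Theta(1)}$ | bounded [2] |
| $n=4$ | $\varepsilon^{-\Theta(1)}$ | $O(\log^4(1/\varepsilon))$ |
| $n\ge5$ | $\varepsilon^{-\Theta(1)}$ | $(\log(1/\varepsilon))^{\Theta(1)}$ |

Section 2 defines size and accuracy and converts relaxations into factorizations. Section 3 gives the partitioning scheme. Section 4 proves the lower bound for small blocks, and Section 5 proves the lower bound for general semidefinite relaxations.

## 2. Relaxations of the Quadratic Hull

### 2.1. Size and Accuracy

A *relaxation of size $r$* is a set

$$\mathcal R=\{(x,Z)\mid \exists y:\ L(x,Z,y)\succeq0\}\supseteq QH(P),$$

where $L$ is an affine map into the symmetric $r\times r$ matrices. It has *blocks of order at most $k$* if $L$ is block diagonal with such blocks. Linear programs have $k=1$. A second-order cone of dimension $m$ can be written with $O(m)$ blocks of order two [4].

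Let $\mathcal F$ be the set of polynomials $f(x)=c_0+c^Tx+x^TQx$ with $0\le f\le1$ on $P$. For $0<\varepsilon<1$, the relaxation is *$\varepsilon$-accurate* if

$$c_0+c^Tx+Q\bullet Z\ge-\varepsilon\qquad\forall f\in\mathcal F,\ \forall (x,Z)\in\mathcal R.$$

Equivalently, $\mathcal R$ underestimates the minimum of every quadratic $f$ by at most $\varepsilon(\max_Pf-\min_Pf)$. The definition is affinely invariant.

Since $\mathcal F$ is bounded, any outer approximation within a small constant times $\varepsilon$ in Hausdorff distance is $\varepsilon$-accurate. Ordinary polyhedral approximation therefore gives the upper bounds $\varepsilon^{-O(1)}$ in Table 1.

### 2.2. Factorizations

We write $|\cdot|$ for the Euclidean norm. By John's theorem, for every seminorm $\|\cdot\|$ on a space of dimension at most $m$ there is a linear map $T$ into $\mathbb R^m$ with

$$\|v\|\le|Tv|\le\sqrt m\,\|v\|.\tag{1}$$

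Given a relaxation, append to $L$ a $1\times1$ block equal to $1$. For $x\in P$, let $U(x)$ be the positive semidefinite matrix of least Frobenius norm among the matrices $L(x,xx^T,y)$. The map $U$ is semialgebraic. The next lemma combines the factorization argument of Gouveia, Parrilo and Thomas [14] with a rescaling in the spirit of Briët, Dadush and Pokutta [7].

**Lemma 1.** *Let $\mathcal R$ be $\varepsilon$-accurate and of size $r$.*

*(a) With $R=(r+1)^2$, there are a bounded map $\phi:P\to\mathbb R^R$, which is a linear image of $U^{1/2}$, and linear maps $B_f$ such that*
$$f(x)+\varepsilon=|B_f\phi(x)|^2\qquad\forall f\in\mathcal F,\ x\in P.$$

*(b) If the blocks have order at most $n$, there are Borel maps $\phi_1,\dots,\phi_{r+1}:P\to\mathbb R^n$ with $|\phi_j|^2\le2n$, and linear maps $B_{j,f}$ of norm at most one, such that*
$$f(x)+\varepsilon=\sum_j|B_{j,f}\phi_j(x)|^2\qquad\forall f\in\mathcal F,\ x\in P.$$

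*Proof.* Let $s_0$ be a relative interior point of $S=\{L\succeq0\}$. On the affine hull of $S$, the range of $L$ lies in the range of $L(s_0)$, and $L(s_0)$ is positive definite on that subspace. Slater's condition therefore holds after restriction.

By conic duality, the linearization of $f+\varepsilon$ equals $V_f\bullet L$ plus a nonnegative constant on $S$, for some $V_f\succeq0$. The appended block absorbs the constant, and we may replace $V_f$ by its block diagonal part. Thus
$$f(x)+\varepsilon=\|V_f^{1/2}U(x)^{1/2}\|_F^2 .$$
For (a), take the entries of $U^{1/2}$. For (b), take its columns, each restricted to its block.

It remains to rescale each such map $\phi$. The seminorm $\|v\|=\sup_f|B_fv|$ is finite on the span of $\phi(P)$, and $\|\phi(x)\|^2\le2$. Replace $\phi$ by $T\phi$, with $T$ from (1). Each $B_f$ factors through $T$ by a map of norm at most one. □

## 3. A Graded Partitioning Scheme

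We partition a simplex according to the approximate ratios of its barycentric coordinates. After a slight enlargement of the simplex, each cell fits in an inscribed ellipsoid, whose quadratic hull is known from Sturm and Zhang [24]. Only the enlargement causes any error. Eisenbrand, Hähnle and Niemeier [11] used similar graded covers of the cube for the closest vector problem.

Let $e$ be the all-ones vector, and put

$$d=n+1,\qquad\delta=\frac{\varepsilon}{8d},\qquad\rho=\frac{\sqrt d+1}{\sqrt d-1},\qquad \ell=\lfloor\log_\rho(1+1/\delta)\rfloor .$$

Let $\mathcal T$ consist of the vectors $t\in\{0,\dots,\ell\}^d$ with at least one zero entry. Fix a triangulation $\mathcal S$ of $P$. For a simplex $S\in\mathcal S$ with vertices $v_1,\dots,v_d$, let $W_S$ have columns $(1,v_i)$, and define

$$W_{S,t}=W_S(I+\delta ee^T)^{-1}\operatorname{diag}(\rho^{t_1},\dots,\rho^{t_d}).$$

The graded relaxation is

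$$\begin{pmatrix}1&x^T\\x&Z\end{pmatrix}=\sum_{S\in\mathcal S,\ t\in\mathcal T}W_{S,t}Y_{S,t}W_{S,t}^T,\qquad Y_{S,t}\succeq0,\qquad e^TY_{S,t}e\ge n\operatorname{tr}Y_{S,t}.\tag{GR}$$

**Theorem 1.** *For every $n\ge1$, (GR) is an $\varepsilon$-accurate relaxation. It has at most*
$$|\mathcal S|\,d\left(1+\tfrac{\sqrt d}{2}\ln(1+8d/\varepsilon)\right)^n$$
*matrix variables $Y_{S,t}$, each of order $n+1$. For fixed $P$, its size is $O(\log^n(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* The count follows from $|\mathcal T|\le d(\ell+1)^n$ and $\ln\rho\ge2/\sqrt d$.

Let $x\in S$ have barycentric coordinates $\alpha$, and let $\mu$ be the smallest entry of $\alpha+\delta e$. We can write $\alpha_i+\delta=\mu\rho^{t_i}u_i$ with $t\in\mathcal T$ and $1\le u_i<\rho$. Summing the inequalities $(u_i-1)(\rho-u_i)\ge0$ gives
$$(1+\rho)e^Tu\ge|u|^2+d\rho\ge2\sqrt{d\rho}\,|u|.$$
Since $4d\rho/(1+\rho)^2=n$, we have $(e^Tu)^2\ge n|u|^2$. Taking $Y_{S,t}=\mu^2uu^T$, with all other matrices zero, shows that $(x,xx^T)$ is feasible.

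Conversely, let $Y=CC^T$, with $C$ square, satisfy $e^TYe\ge n\operatorname{tr}Y$. Multiplying $C$ on the right by an orthogonal matrix, we can make the diagonal of $C^T(ee^T-nI)C$ constant, and hence nonnegative. Thus $Y$ is a sum of matrices $uu^T$ with $e^Tu\ge\sqrt n|u|$. Such a vector $u$ is nonnegative, because any $n$ of its entries sum to at most $\sqrt n|u|$.

Every feasible $(x,Z)$ is therefore a convex combination of points $(\bar x,\bar x\bar x^T)$, where $\bar x$ has barycentric coordinates at least $-\delta$ in some $S\in\mathcal S$. Such a point is $b+(1+d\delta)(x'-b)$, with $b$ the barycenter of $S$ and $x'\in S$. For $f\in\mathcal F$, let $q(s)=f(b+s(x'-b))$. Interpolation gives, for $s\ge1$,
$$q(s)=q(0)(2s-1)(s-1)-4q(\tfrac12)s(s-1)+q(1)s(2s-1)\ge-4s(s-1).$$
At $s=1+\varepsilon/8$, this is at least $-\varepsilon$. □

*Example 1.* For the completely positive cone of order five and $\varepsilon=10^{-6}$, we have $\ell=18$, and (GR) uses $19^5-18^5=586{,}531$ cells. A uniform subdivision with mesh $\sqrt\varepsilon$ has about $10^{12}$ cells.

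## 4. Second-Order Cones and Small Blocks

The block order in Theorem 1 cannot be lowered even by one.

**Theorem 2.** *For each $n\ge2$ there is $c>0$ with the following property. For every $n$-dimensional polytope $P$ and all sufficiently small $\varepsilon$ (depending on $P$), every $\varepsilon$-accurate relaxation with blocks of order at most $n$ has size at least $\varepsilon^{-c}$.*

As in [3, 12], we use the fact that $n$ vectors suffice to span a block. To make this quantitative, we show that a typical point near a hyperplane is almost spanned, within each block, by points on the hyperplane.

In this section, $C$ denotes constants depending only on $n$. After an affine change of coordinates, $P$ contains the box
$$\Omega=[0,1]^{n-1}\times[0,n+1].$$
We write its points as $x=(z,y)$.

### 4.1. Three Estimates

Fix one of the maps $\phi=\phi_j$ from Lemma 1(b), and define

$$\nu(x_1,\dots,x_n)=\Big\lfloor\log_2\det\Big(I+\varepsilon^{-1}\sum_{i=1}^n\phi(x_i)\phi(x_i)^T\Big)\Big\rfloor .$$

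This function is symmetric. Its values lie in $\{0,\dots,E\}$, where $E=\lceil n\log_2(1+2n^2/\varepsilon)\rceil$.

**Lemma 2.** *Suppose that replacing any one of $x_1,\dots,x_n$ by $x_0$ does not increase $\nu$. If $f\in\mathcal F$ vanishes at $x_1,\dots,x_n$, then $|B_{j,f}\phi(x_0)|^2\le4n^2\varepsilon$.*

*Proof.* Let $A=\varepsilon I+\sum_{i=1}^n\phi(x_i)\phi(x_i)^T$ and $v_i=A^{-1/2}\phi(x_i)$. Put $W=I-\sum_{i=1}^nv_iv_i^T\succeq0$. By hypothesis, for $1\le i\le n$,
$$2\ge\det(I-v_iv_i^T+v_0v_0^T)=(1-|v_i|^2)(1+|v_0|^2)+(v_0^Tv_i)^2 .$$
Summing over $i$ gives
$$2n\ge(1+|v_0|^2)\operatorname{tr}W+|v_0|^2-v_0^TWv_0\ge|v_0|^2 .$$
Hence $\phi(x_0)\phi(x_0)^T\preceq2nA$. Finally, $\operatorname{tr}(B_{j,f}AB_{j,f}^T)\le2n\varepsilon$, because $B_{j,f}$ has norm at most one and $|B_{j,f}\phi(x_i)|^2\le\varepsilon$ for $i\ge1$. □

The next lemma is a regularity statement of the type studied by Lovász and Szegedy [18]. It uses the following result of Dudley [10, Section 7]. Consider a family of sets $\{g\ge0\}$ in a probability space, with the functions $g$ drawn from a vector space of dimension $q$. For $0<\theta\le1/2$, there are at most $\theta^{-C(q)}$ representatives such that every member of the family differs from one of them in measure at most $\theta$.

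**Lemma 3.** *For $0<\eta<1$, there are a Borel partition of $\Omega$ into $K\le(E/\eta)^C$ parts and a function $\tilde\nu$ on $\Omega^n$, depending only on the parts containing its arguments, such that $\nu=\tilde\nu$ outside a set of uniform probability at most $\eta$.*

*Proof.* Associate with $x\in\Omega$ the set
$$\{(x_2,\dots,x_n,h)\in\Omega^{n-1}\times\{1,\dots,E\}\mid\nu(x,x_2,\dots,x_n)\ge h\}.$$
With $A=I+\varepsilon^{-1}\sum_{i\ge2}\phi(x_i)\phi(x_i)^T$, this set is defined by
$$\det A-2^h+\varepsilon^{-1}\phi(x)^T\operatorname{adj}(A)\phi(x)\ge0.$$
Dudley's result applies with $q\le n^2+1$ and $\theta=\eta/(2nE)$. Group the points $x$ by their first representative. If $x$ and $x'$ lie in one part, then $\nu(x,\cdot)$ and $\nu(x',\cdot)$ differ with probability at most $2E\theta$.

Choose a uniform tuple in $\Omega^n$, and resample its entries within their parts, one at a time. Every intermediate tuple is uniform, so the final value of $\nu$ differs from the first with probability at most $2nE\theta=\eta$. Let $\tilde\nu$ be the most likely value of $\nu$ on each product of parts. □

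For a Borel set $S\subseteq\Omega$, let $p_S(a,b)$ be the measure of $\{z\mid(z,a^Tz+b)\in S\}$. These averages change little when the hyperplane is shifted. A discrete form of this idea appears in Hatami, Hosseini and Lovett [15].

**Lemma 4.** *If $(a,b)$ is uniform on $[0,1]^n$ and $\delta>0$, then*
$$\mathbb E\,|p_S(a,b+\delta)-p_S(a,b)|^2\le4\pi\delta\operatorname{vol}(S).$$

*Proof.* First let $n=2$, and let $\chi$ be the indicator of $S$. The Fourier transform of $p_S(a,\cdot)$ is $\hat\chi(-a\xi,\xi)$. By Plancherel's theorem, the integral of the squared difference over all $(a,b)\in\mathbb R^2$ is
$$\iint|\hat\chi(\omega,\xi)|^2\,\frac{|e^{2\pi i\xi\delta}-1|^2}{|\xi|}\,d\omega\,d\xi\le4\pi\delta\operatorname{vol}(S).$$
For larger $n$, fix $z_i$ and $a_i$ for $i\ge2$, apply the planar estimate, and integrate using Jensen's inequality. □

### 4.2. The Lower Bound

*Proof of Theorem 2.* Put $N=r+1$ and $m=4nN$. The parameters $\eta,\delta\in(0,1)$ are chosen below.

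Choose $(a,b)\in[0,1]^n$ and $z_0,\dots,z_m\in[0,1]^{n-1}$ independently and uniformly. Set
$$x_i=(z_i,a^Tz_i+b),\qquad f(z,y)=\kappa\,(y-a^Tz-b-\delta)^2,$$
where $\kappa>0$ depends only on $P$ and ensures $f\in\mathcal F$. Then $f(x_0)=\kappa\delta^2$.

Fix $j$ and the partition of Lemma 3. Given $(a,b)$, we couple each $x_i$, $i\ge1$, with a point $x_i'=(z_i',a^Tz_i'+b+\delta)$, where $z'_i$ is uniform. The pairs are conditionally independent of each other and of $x_0$. By Lemma 4, the coupling can be chosen so that $x_i$ and $x_i'$ lie in different parts with probability at most
$$\sum_S\sqrt{4\pi\delta\operatorname{vol}(S)}\le C\sqrt{K\delta},$$
where the sum runs over the parts. Put $x_0'=x_0$.

Consider any $n$ of the points $x_0,\dots,x_m$, or any $n$ of the points $x_0',\dots,x'_m$. Their $z$-components are independent and uniform, and are independent of $(a,b)$. Let $\Delta$ be the absolute determinant of the matrix whose rows are their vectors $(z^T,1)$. Given the $z$-components, the $y$-components have joint density at most $1/\Delta$.

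The number $\Delta$ is a product of $n-1$ distances, each from one $z$-component to the affine span of the preceding ones. Each distance is at most $s$ with probability at most $Cs$, so $\Pr(\Delta\le\sqrt\eta)\le C\eta^{1/(2n)}$. It follows that $\nu\ne\tilde\nu$ on the chosen tuple with probability at most $C\eta^{1/(2n)}+C\sqrt\eta\le C\eta^{1/(2n)}$.

Among the $n$-element subsets of $\{0,\dots,m\}$, choose uniformly one that maximizes $\nu$ on the points $x_i$, and call it $J$. By exchangeability, $0\in J$ with probability $n/(m+1)$. Thus, except with probability

$$\frac n{m+1}+Cm\sqrt{K\delta}+C(m+1)^n\eta^{1/(2n)},\tag{2}$$

we have $0\notin J$, all couplings succeed, and $\nu=\tilde\nu$ on all the tuples considered. In that event, $J$ also maximizes $\nu$ on the points $x_i'$. Since $f(x'_i)=0$ for $i\in J$, Lemma 2 gives

$$|B_{j,f}\phi_j(x_0)|^2\le4n^2\varepsilon.\tag{3}$$

We can choose first $\eta\ge N^{-C}$ and then $\delta\ge(NE)^{-C}$, independently of $j$, so that (2) is less than $1/N$. Some outcome then satisfies (3) for all $j$. Summing over $j$ yields
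$$\kappa(NE)^{-2C}\le4n^2N\varepsilon .$$
Since $E=O(\log(1/\varepsilon))$, the theorem follows. □

The proof needs accuracy only for squares of affine functions. The same bound therefore holds for relaxations that are asked only to approximate the constraint $Z\succeq xx^T$ in this sense. In particular, the logarithmic approximation of [4] has no counterpart for semidefinite matrices of order three, even if second-order cones are allowed.

## 5. Strength of General Semidefinite Relaxations

We now remove the restriction on the blocks.

**Theorem 3.** *Let $P$ have dimension $n\ge5$. For all sufficiently small $\varepsilon$ (depending on $P$), every $\varepsilon$-accurate relaxation has size at least $(\log(1/\varepsilon))^{1/7}$.*

We test the relaxation on diagonal rescalings of one copositive form, as in [5]. We also use the generic smoothness of semialgebraic factorizations, as in Scheiderer [21]. The new step is to extract from the factorization an almost triangular array of low rank.

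For $X\in\mathbb R^6$, write $w=X_1-X_2$ and $w'=X_3-X_4$, and define

$$g(X)=(w'+X_5+X_6)^2+w^2+2w(X_5-X_6)+2(X_1+X_2)(X_3+X_4).$$

Setting $X_3=0$ gives the Horn form. With $\Pi=(X_1+X_2)(X_3+X_4)$, we have
$$\begin{aligned}g&=(w'+X_5+X_6+w)^2-4wX_6+2(\Pi-ww')\\&=(w'+X_5+X_6-w)^2+4wX_5+2(\Pi+ww').\end{aligned}$$
On $\mathbb R^6_+$ we have $\Pi\ge|ww'|$. The first identity then shows $g\ge0$ when $w\le0$, and the second shows it when $w\ge0$.

### 5.1. Smoothness and Linear Prediction

Assume $r\ge2$, and let $\phi$ and $R$ be as in Lemma 1(a).

**Lemma 5.** *Let $x:[1,2]\to P$ be affine, and put $\psi=\phi\circ x$. There is a set $\mathcal Z\subset[1,2]$ of at most $2^{O(r^4\log r)}$ points, containing $1$ and $2$, such that $\psi$ is smooth off $\mathcal Z$ and, for every linear map $B$,*
$$|B\psi''(\xi)|\le\frac{32R}{\operatorname{dist}(\xi,\mathcal Z)^2}\,\sup_{[1,2]}|B\psi| .$$
*The constant in the exponent is absolute.*

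*Proof.* Choose a basis $\psi(\xi_1),\dots,\psi(\xi_m)$ of the span of $\psi$ whose determinant is at least half the supremum over all such bases. By Cramer's rule, $\psi=\sum_ih_i\psi(\xi_i)$ with $|h_i|\le2$. Each $h=h_i$ is a linear functional of $U^{1/2}$.

The affine space $\mathcal A(\xi)$ of matrices $L(x(\xi),x(\xi)x(\xi)^T,y)$ is defined by $O(r^2)$ equations of degree at most two. The graph of $h$ is described by the existence of a square matrix $T$ such that

- $(TT^T)^2\in\mathcal A(\xi)$, and $h$ is the given functional of $TT^T$;
- for every square $T_1$ with $T_1T_1^T\in\mathcal A(\xi)$, we have $\|T_1T_1^T\|_F\ge\|(TT^T)^2\|_F$.

Renegar [19] shows that a formula with two free variables, two quantifier blocks of at most $q$ variables each, and at most $q$ real polynomials of bounded degree has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $q^{O(q^2)}$. Here $q=O(r^2)$. The product $p(\xi,h)$ of the distinct irreducible factors of these polynomials therefore has degree $2^{O(r^4\log r)}$.

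Cut $[1,2]$ at the roots of the leading coefficient and the discriminant of $p$ with respect to $h$. On each remaining interval, $h$ is an analytic root of one irreducible factor. By implicit differentiation and Bézout's theorem, each of $h''$ and $h'''$ either vanishes identically there or has $O((\deg p)^2)$ zeros. Cut at these zeros as well, and do so for every $h_i$. Between cuts, $h'$ and $h''$ are now monotone.

A monotone derivative lies between the left and right difference quotients. If $s=\operatorname{dist}(\xi,\mathcal Z)$, this gives $|h'|\le8/s$ within distance $s/2$ of $\xi$, and then $|h''(\xi)|\le32/s^2$. Sum over the basis. □

The next lemma is a form of the elliptical potential argument; see Abbasi-Yadkori, Pál and Szepesvári [1].

**Lemma 6.** *Consider a sequence of at most $K$ vectors $v_k\in\mathbb R^m$ with $\|v_k\|\le1$ in some seminorm. For all but at most $m\log_2(1+K^3)$ indices $k$, there are coefficients $c_{k'}$ with*
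$$\Big\|v_k-\sum_{k'<k}c_{k'}v_{k'}\Big\|\le\frac1K,\qquad\sum_{k'<k}|c_{k'}|\le\sqrt K .$$

*Proof.* By (1), we may work with a Euclidean norm that dominates the seminorm and satisfies $|v_k|^2\le m$. Put $A_k=K^{-2}I+\sum_{k'<k}v_{k'}v_{k'}^T$. Then
$$\det A_{k+1}=(1+v_k^TA_k^{-1}v_k)\det A_k .$$
By the arithmetic-geometric mean inequality, the determinant grows in total by a factor of at most $(1+K^3)^m$. Hence $v_k^TA_k^{-1}v_k\le1$ for all but the stated number of indices.

For such $k$, put $u=A_k^{-1}v_k$ and $c_{k'}=v_{k'}^Tu$. The residual is $K^{-2}u$, and $K^{-2}|u|^2+\sum c_{k'}^2=u^TA_ku\le1$. Both bounds follow. □

### 5.2. The Lower Bound

*Proof of Theorem 3.* Let $K\ge100$ be the least integer with $K>4R\log_2(1+K^3)$. Let $N_0=2^{O(r^4\log r)}$ be an integer bound on $|\mathcal Z|$ in Lemma 5. Define

$$\tau=K^2,\quad\sigma=\tau^{2K},\quad J=3K^2N_0,\quad M=256RJ^2,\quad\lambda=48M\sigma^2,\quad\Lambda=2\lambda^{2K+1}.$$

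Since $K=O(r^2\log r)$, we have

$$\log\Lambda=O(r^6\log^2r).\tag{4}$$

We show that $\varepsilon>1/(C_P\Lambda^{24})$ for a constant $C_P$ depending only on $P$. Together with (4), this proves the theorem.

*Step 1: Passing to the orthant.* Choose faces $P_0\subset\dots\subset P_5$ of $P$ with $\dim P_j=j$. For $1\le j\le5$, choose an affine function $h_j\ge0$ on $P$ that vanishes on $P_{j-1}$, and a point $b_j\in P_j$ with $h_j(b_j)>0$. Let $P_0=\{b_0\}$.

The matrix $(h_j(b_l))_{j,l=1}^5$ is upper triangular with positive diagonal. Hence the equations $h_j(x)=s_j$ have a unique solution $x=b_0+\sum_l\alpha_l(b_l-b_0)$. There is $\gamma\in(0,1)$, depending only on $P$, such that $\alpha\ge0$ and $\sum\alpha_l\le1$ whenever $0<s_1\le\gamma$ and $0<s_{j+1}\le\gamma s_j$ for all $j$. In that case $x\in P$.

Put $\beta=\gamma\Lambda^{-2}$. For $X\in[1/\Lambda,\Lambda]^6$, let $x(X)\in P$ be the solution with $s_j=\beta^jX_j/X_6$, and set $\Phi(X)=X_6\,\phi(x(X))$. For $Y\in[1/\Lambda,\Lambda]^6$, the quadratic function
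$$x\mapsto g\Big(\frac{h_1(x)}{\beta Y_1},\dots,\frac{h_5(x)}{\beta^5Y_5},\frac1{Y_6}\Big)$$
lies between $0$ and $C_P\Lambda^{22}$ on $P$.

Suppose, for a contradiction, that $C_P\Lambda^{24}\varepsilon\le1$. Lemma 1(a) then gives linear maps $B_Y$ such that, with coordinatewise division,

$$g(X/Y)\le|B_Y\Phi(X)|^2\le g(X/Y)+1\qquad\forall X,Y\in[1/\Lambda,\Lambda]^6.\tag{5}$$

*Step 2: A common point of smoothness.* Let $i,k$ range over $\{2,4,\dots,2K\}$, and let $j,l$ range over $\{1,3,\dots,2K+1\}$. For $\xi,\zeta\in[1,2]$, put
$$X_{ik}(\xi,\zeta)=(\xi\lambda^i,\lambda^i,\zeta\lambda^{-i},\lambda^{-i},\tau^k,\tau^{-k}),\qquad\Phi_{ik}=\Phi\circ X_{ik}.$$
Lemma 5 applies to $\Phi_{ik}$ in either variable when the other is fixed.

Consider the $J\times J$ grid $\{1+1/J,\dots,2\}^2$. On each grid line, and for each $(i,k)$, at most $N_0$ grid points are at distance less than $1/(2J)$ from the set $\mathcal Z$. Since $2JK^2N_0<J^2$, some grid point $(\xi_0,\zeta_0)$ avoids all these exceptions. From now on, $\Phi_{ik}$ and its derivatives are evaluated at this point unless arguments are shown.

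For every linear $B$ and $|h|\le1/M$, Taylor's theorem gives

$$\big|B\big(\Phi_{ik}(\xi_0+h,\zeta_0)-\Phi_{ik}-h\,\partial_\xi\Phi_{ik}\big)\big|\le Mh^2\sup_\xi|B\Phi_{ik}(\xi,\zeta_0)|.\tag{6}$$

The same holds in the variable $\zeta$.

*Step 3: A change of sign.* Let $B_{jl}=B_Y$ for $Y=X_{jl}(\xi_0,\zeta_0)$. Put
$$p=\lambda^{i-j},\qquad t=\tau^{k-l},\qquad s=\max(t,1/t)\in[\tau,\sigma].$$
Define the following vectors, all functions of $(i,k;j,l)$:

$$G=B_{jl}\Phi_{ik},\qquad F=G/s,\qquad D=\begin{cases}\xi_0\,p^{-1}B_{jl}\,\partial_\xi\Phi_{ik}&\text{if }i>j,\\ \zeta_0\,p\,B_{jl}\,\partial_\zeta\Phi_{ik}&\text{if }i<j.\end{cases}$$

At the point $X_{ik}(\xi,\zeta)/Y$ we have $w=p(\xi/\xi_0-1)$ and $w'=(\zeta/\zeta_0-1)/p$. Direct substitution gives

$$g=(w+t-1/t)^2+12+4w/p\qquad\text{if }\zeta=\zeta_0,\tag{7}$$
$$g=(w'+t+1/t)^2+8+4pw'\qquad\text{if }\xi=\xi_0.\tag{8}$$

Suppose $i>j$, so that $p\ge\lambda$. By (5) and (7), the supremum in (6) is at most $3p$ for $B=B_{jl}$. Choose $h$ so that $w=-(t-1/t)$. Then $|h|\le4\sigma/p\le1/M$, and the right side of (6) is at most $48M\sigma^2/p\le1$. At this point, (5) and (7) bound $|B_{jl}\Phi|$ by $\sqrt{17}$. Hence
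$$|G-(t-1/t)D|\le6\qquad(i>j).$$
The same argument in $\zeta$, using (8) and $1/p\ge\lambda$, gives
$$|G-(t+1/t)D|\le6\qquad(i<j).$$

Also $s\le|G|\le s+4$, by (5) and (8). Consequently $0.9\le|D|\le2$, and

$$|F+D|\le\frac7\tau\quad\text{if }i>j\text{ and }k<l,\qquad\qquad|F-D|\le\frac7\tau\quad\text{otherwise.}\tag{9}$$

*Step 4: Prediction in $k$.* Fix $i$. Each $D(i,k;j,l)$ is the image of $v_k=(\partial_\xi\Phi_{ik},\partial_\zeta\Phi_{ik})\in\mathbb R^{2R}$ under a linear map that does not depend on $k$. Apply Lemma 6 in decreasing order of $k$, with the seminorm equal to half the largest norm of these images over all $(j,l)$. For more than $K/2$ values of $k$, there are coefficients with $\sum_{k'>k}|c_{ik'}|\le\sqrt K$ and

$$\Big|D(i,k;j,l)-\sum_{k'>k}c_{ik'}D(i,k';j,l)\Big|\le\frac2K\qquad\forall j,l.\tag{10}$$

By double counting, one value of $k$ has this property for all $i$ in a set $\mathcal I$ with $|\mathcal I|>K/2$. Fix that $k$, put $l=k+1$, and define, for $i\in\mathcal I$,
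$$H(i,j)=\sum_{k'>k}c_{ik'}F(i,k';j,l)-F(i,k;j,l).$$
Every $k'$ in the sum exceeds $l$, while $k<l$. Since $7(\sqrt K+1)/\tau\le1/K$, relations (9) and (10) show that $H(i,j)$ is within $3/K$ of $0$ if $i<j$, and within $3/K$ of $2D(i,k;j,l)$ if $i>j$. Thus

$$|H(i,j)|\le\frac3K\quad(i<j),\qquad\qquad1\le|H(i,j)|\le5\quad(i>j).\tag{11}$$

*Step 5: Prediction in $i$.* The factors $s$ do not depend on $j$, so $H(i,j)=B_{jl}\psi_i$ for vectors $\psi_i\in\mathbb R^R$. Apply Lemma 6 to these vectors, in increasing order of $i\in\mathcal I$, with the seminorm $\frac15\max_j|B_{jl}\psi|$. Since $|\mathcal I|>R\log_2(1+K^3)$, some $i\in\mathcal I$ satisfies
$$\Big|H(i,j)-\sum_{i'\in\mathcal I,\ i'<i}c_{i'}H(i',j)\Big|\le\frac5K\quad\forall j,\qquad\sum|c_{i'}|\le\sqrt K.$$
Take $j=i-1$. Then $i'<j<i$ for every $i'$ in the sum, and (11) gives $1\le5/K+3/\sqrt K$. This contradicts $K\ge100$. □

An exact representation is $\varepsilon$-accurate for every $\varepsilon$. Theorem 3 therefore also gives a new proof of the nonrepresentability theorem of [5] for matrices of order at least six.

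## 6. Conclusions and Future Directions

For a fixed polytope, a graded partition with semidefinite blocks of order $n+1$ convexifies all quadratic functions at a cost polylogarithmic in $1/\varepsilon$. For $n\ge2$, smaller blocks force a polynomial cost. Thus second-order cones, which describe one bilinear term over a triangle exactly, cannot approximate all quadratic terms over that triangle at polylogarithmic cost. For $n\ge5$, no semidefinite formulation avoids a positive power of $\log(1/\varepsilon)$.

Two questions remain. The first is to find the exact exponents in Theorems 1–3. The second is the case $n=4$. There an exact representation for the simplex is impossible [5] and Theorem 1 applies, but the proof of Theorem 3 needs six homogeneous coordinates. We do not know whether the completely positive cone of order five has relaxations of size $(\log(1/\varepsilon))^{o(1)}$.
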